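# Limits of RNNs of RNNs: Constant Metrics Are Necessary, and Detecting Their Absence Takes n(n+1)/2 Copies

Claude

*Autonomous unpublished manuscript*

## Abstract

Large recurrent neural networks (RNNs) can be built by joining contracting modules in negative feedback. The known stability guarantee for this construction asks each module to contract in a constant metric. Many contracting RNNs have no such metric, so one might hope that the requirement is an artifact of the proof. We show that it cannot be removed. For any Lipschitz module, the best contraction rate shared by all negative feedback assemblies of its copies equals its best rate in a constant metric. For a module with $n$ neurons, assemblies of $n(n+1)/2$ copies already determine this rate. Our main result is that this number is optimal for every $n\ge3$. We construct an $n$-neuron RNN for which every smaller assembly contracts, even under arbitrarily strong time-varying feedback, while one assembly of $n(n+1)/2$ copies has two equilibria. The results hold for ReLU and tanh.

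## 1 Introduction

Models of interacting brain areas, like modular architectures in machine learning, need components that can be rewired without losing stability. Kozachkov, Ennis and Slotine (2022), hereafter KES, asked which property of the components makes this possible, and they gave a sufficient one. If module $a$ contracts in a constant metric $M_a$, then the interconnection weights

$$L_{ab}=B_{ab}-M_a^{-1}B_{ba}^TM_b \tag{1}$$

give a contracting network for every choice of the matrices $B_{ab}$. These matrices can therefore be trained without constraints.

KES list the use of constant metrics among the limitations of their work, noting that it may exclude too many models. Their Theorem 7 exhibits a two-neuron RNN with no constant metric, and they propose time-varying and input-dependent metrics as a next step. We determine how much such a step can enlarge the class of modules usable in (1). If all assemblies are to contract at a common rate, it cannot enlarge the class at all.

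One could still try to validate a module by checking small assemblies of it. We determine exactly how large those assemblies must be.

### 1.1 Contraction Analysis and Earlier Work

A system is contracting if any two trajectories with the same input converge exponentially (Lohmiller and Slotine, 1998). Preservation of contraction under negative feedback is classical (Slotine, 2003). Since KES, sharper conditions for single RNNs have been obtained in Euclidean norms (Centorrino et al., 2023; Gokhale et al., 2026) and in weighted $\ell_1$ and $\ell_\infty$ norms (Davydov et al., 2022). Ennis et al. (2023) allow nonlinear connections of limited gain between modules, still with constant metrics. Gokhale et al. (2026, Theorem 20) give a necessary condition for an interconnection to satisfy their matrix inequality. That condition concerns a certificate, whereas ours concern the trajectories.

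Three older lines of work are close to ours. First, stable switched systems need not have a common quadratic Lyapunov function (Dayawansa and Martin, 1999). In our terms, checking one copy is not enough. Second, converse passivity theorems deduce passivity from stability against every passive environment (Colgate and Hogan, 1988; Khong and van der Schaft, 2018). Our environment consists only of copies of the module, and our conclusion is a quadratic form on its state. Third, the scaled upper bound on the structured singular value becomes exact when the system is replaced by many copies (Bercovici et al., 1994; Ball et al., 2014). Theorem 1 is analogous, but in those results the uncertainty itself mixes the copies. Here each nonlinearity stays inside its own copy.

We make three contributions:

- A converse to the combination theorem of KES, with the exact rate, for all Lipschitz modules.
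- The exact number of copies needed to expose an $n$-neuron RNN in the worst case: two for $n=2$, and $n(n+1)/2$ for every $n\ge3$.
- Explicit examples showing that the non-Euclidean conditions for single RNNs do not carry over to negative feedback assemblies.

## 2 Assemblies of Copies of a Module

A *module* is a system $\dot x=f(x)+u(t)$, where $f:\mathbb R^n\to\mathbb R^n$ is globally Lipschitz. The main example is the RNN

$$\dot x=-x+W\phi(x)+u(t). \tag{2}$$

The activation $\phi$ acts on each coordinate. Its difference quotients lie in $[0,1]$, with infimum $0$ and supremum $1$. ReLU and tanh qualify, and any other maximum slope can be absorbed into $W$. Throughout,

$$N=\frac{n(n+1)}2 .$$

An *assembly* of $p$ copies is a system

$$\dot x_a=f(x_a)+\sum_{b=1}^pK_{ab}x_b+u_a(t),\qquad a=1,\dots,p, \tag{3}$$

where $K$ is a real skew-symmetric $p\times p$ matrix. Each neuron is thus coupled only to its counterparts in other copies.

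We use these couplings because they do not refer to a metric. Whatever matrix $M$ is assigned to the module, taking $B_{ab}=\frac12K_{ab}I$ in (1) gives $L_{ab}=K_{ab}I$. A module that fails in some assembly (3) therefore fails under (1) for every choice of $M$.

### 2.1 Contraction With and Without a Constant Metric

A system *contracts at rate* $\lambda\in\mathbb R$ if, for each input, there is a constant $\Gamma$ such that any two solutions satisfy

$$|x(t)-x'(t)|\le \Gamma e^{-\lambda(t-s)}|x(s)-x'(s)|,\qquad t\ge s. \tag{4}$$

It is *contracting* if this holds for some $\lambda>0$. The definition covers contraction in any norm. It also covers any state-, time- or input-dependent metric that is bounded above and below.

For a nonempty compact set $\mathcal A$ of $n\times n$ matrices, define

$$\mu(\mathcal A)=\inf_{M\succ0}\ \max_{A\in\mathcal A,\ v\ne0}\frac{v^TMAv}{v^TMv}.$$

Write $\mu(f)$ when $\mathcal A$ is the closure of the set of Jacobians of $f$ at its points of differentiability. By mollification, the inequalities $v^TMAv\le-\lambda v^TMv$ on this set are equivalent to

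$$(x-x')^TM\big(f(x)-f(x')\big)\le-\lambda\,(x-x')^TM(x-x')\quad\text{for all }x,x'. \tag{5}$$

So $-\mu(f)$ is the supremum of the rates that constant metrics certify.

Let $\mathcal D$ be the set of diagonal matrices with entries in $[0,1]$. Its vertices are the coordinate projections $\Pi_S$, for $S\subseteq\{1,\dots,n\}$. The Jacobians of (2) lie in $-I+W\mathcal D$ and approach every $-I+W\Pi_S$. Hence

$$\mu(f)=\rho(W)-1,\qquad\text{where }\rho(W):=\mu(W\mathcal D).$$

The RNN is contracting in a constant metric exactly when $\rho(W)<1$.

## 3 Negative Feedback Requires a Constant Metric

All proofs are in Appendix B. Part (a) below is the result of KES in our setting, and part (b) is its converse.

**Theorem 1 (Exact Rate of Assemblies).** *Let $f$ be globally Lipschitz.*

*(a) If $\lambda<-\mu(f)$, then every assembly contracts at rate $\lambda$.*

*(b) If $\lambda>-\mu(f)$, then some assembly of at most $N$ copies does not contract at rate $\lambda$. Under a suitable constant input, it has an equilibrium whose Jacobian has an eigenvalue with real part greater than $-\lambda$.*

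In particular, all assemblies contract at a common positive rate if and only if the module is contracting in a constant metric. This holds even though each assembly may use its own metric and its own constant $\Gamma$.

For RNNs the failure takes a form that no change of metric can repair.

**Theorem 2 (Multiple Equilibria).** *If $\rho(W)>1$, then some assembly of at most $N$ copies of (2) has two distinct equilibria under the same constant input.*

KES and Ennis et al. (2023) found sparse connections between modules useful in training. A bound on the number of neighbors does not avoid the obstruction.

**Corollary 1 (Sparse Wiring).** *In Theorems 1(b) and 2, each copy can be required to have at most three neighbors, if up to $N(2N-1)$ copies are allowed.*

### 3.1 Can Non-Euclidean Modules Be Assembled?

For $c>0$, consider

$$W=\begin{pmatrix}\alpha&-c\\ c&\alpha\end{pmatrix},\qquad r=\frac{\alpha+\sqrt{\alpha^2+c^2}}2 .$$

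The symmetric parts of the four matrices $W\Pi_S$ have largest eigenvalues $0,r,r,\alpha$, so $\rho(W)\le r$. Take two copies with $K_{12}=-c/2$, and set $v_1=(r,c/2)^T$ and $v_2=(-c/2,r)^T$. Then

$$W\Pi_{\{1\}}v_1+K_{12}v_2=rv_1,\qquad W\Pi_{\{2\}}v_2+K_{21}v_1=rv_2 .$$

Multiplying by $v_1^TM$ and $v_2^TM$ and adding gives $\rho(W)\ge r$. Thus $\rho(W)=r$, and for ReLU this assembly has a Jacobian with eigenvalue $r-1$.

The case $\alpha=0$ is the example in Theorem 7 of KES. For $c>2$ it has an assembly that is not contracting in any metric.

Next take $\alpha=-4s$ and $c=3s$. Every $WD$ has a nonpositive diagonal and is diagonally dominant by columns. The module therefore contracts at rate $1$ in the $\ell_1$ norm for every $s>0$, as in Davydov et al. (2022). Yet $\rho(W)=s/2$. Two ReLU copies in negative feedback can have an equilibrium with growth rate $s/2-1$, which is unbounded in $s$.

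## 4 Instability Can Stay Hidden Until n(n+1)/2 Copies

Two copies suffice in those examples. One might expect that a bounded number always suffices, or perhaps a number linear in $n$. Our main result shows that $N$ cannot be lowered even by one.

**Theorem 3 (Optimal Number of Copies).** *For every $n\ge3$ there are $W\in\mathbb R^{n\times n}$ and $\Gamma,\lambda>0$ such that the following hold for every activation allowed in Section 2.*

*(a) Every assembly of at most $N-1$ copies of (2) satisfies (4), for all inputs. The skew-symmetric coupling may be any locally integrable function of time.*

*(b) Some assembly of $N$ copies, with constant coupling and constant input, has two distinct equilibria.*

The best networks of KES use modules with 32 neurons. At that size there is a module for which every assembly (3) of 527 copies contracts, while one of 528 copies does not.

The module is a slight rescaling of one that lies on the boundary $\rho=1$. In its optimal metric, the boundary module loses energy except in one direction for each set of one or two active neurons. There are $n+\binom n2=N$ such sets. An assembly can avoid losing energy only by balancing all $N$ directions at once, and each copy can occupy only one of them at a time.

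The case $n=2$ is an exception.

**Theorem 4 (Two Neurons).** *If $n=2$, then Theorem 2 holds with two copies.*

Section 3.1 shows that one copy is not enough. The optimal numbers in Theorem 2 for $n=1,2,3,4,5,\dots$ are therefore $1,2,6,10,15,\dots$

## 5 Discussion

A constant metric is usually treated as a convenient certificate of stability. For a module that will be reused under unrestricted negative feedback, it is also the property that is needed. Richer metrics certify more isolated RNNs, but they supply no new modules whose assemblies all contract at a common rate. To use such modules, one must limit the coupling strength, the inputs or the number of copies, or adopt a different form of wiring.

Theorem 3 also limits what can be learned from small assemblies. A module may pass every test on fewer than $N$ copies, with a uniform margin, and fail when one more copy is added. Appendix A lists the limitations of these conclusions.

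# Appendix

## A Limitations

As in (1), the couplings are linear and their strength is unrestricted. We give no bound on the strength needed for instability. The destabilizing inputs may act on every neuron.

When $\mu(f)=0$, Theorem 1 excludes a common positive rate, but it does not say that an individual assembly fails to contract.

The module in Theorem 3 is close to the boundary $\rho=1$, and the constants $\Gamma$ and $\lambda$ come from a compactness argument. We do not know how many copies are needed when $\rho(W)$ exceeds $1$ by a fixed amount.

## B Proofs for Main Results

### B.1 From an Optimal Metric to an Assembly

For matrices $A_1,\dots,A_p$ and a skew-symmetric $K$, write

$$\mathcal J(A,K)=\operatorname{BlockDiag}(A_1,\dots,A_p)+K\otimes I_n .$$

We identify a state with the $n\times p$ matrix $V=[v_1\cdots v_p]$, so that $K\otimes I_n$ acts by $V\mapsto -VK$. For a subspace $E\subseteq\mathbb R^p$, let $\mathcal J_E$ be the orthogonal compression of $\mathcal J$ to the states whose rows lie in $E$.

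The first lemma is a standard high-gain limit.

**Lemma 1.** *Let $K_0$ be skew-symmetric with kernel $E$, and let $\mathcal J$ be any $np\times np$ matrix. There is $\beta>0$ such that, as $k\to\infty$,*

$$k^{-n(p-\dim E)}\det(sI-\mathcal J-kK_0\otimes I_n)\longrightarrow\beta\det(sI-\mathcal J_E)$$

*locally uniformly in $s\in\mathbb C$. In particular, each eigenvalue of $\mathcal J_E$ is a limit of eigenvalues of $\mathcal J+kK_0\otimes I_n$.*

*Proof.* Split $\mathbb R^p=E\oplus E^\perp$ and divide the second block row by $k$. The limit is block triangular, with diagonal blocks $sI-\mathcal J_E$ and $-K_0|_{E^\perp}\otimes I_n$. The second block is skew-symmetric and invertible, so its determinant is positive. The last claim follows from Hurwitz's theorem on zeros. ∎

The next lemma is a form of the usual duality for common quadratic Lyapunov functions (Boyd et al., 1994). Its proof follows the contact point argument of John (1948). A set of matrices is *irreducible* if its only common invariant subspaces are $0$ and $\mathbb R^n$.

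**Lemma 2.** *Let $\mathcal A$ be compact and irreducible, and let $\mu=\mu(\mathcal A)$. The infimum defining $\mu$ is attained at some $M\succ0$. There are $1\le p\le N$, matrices $A_a\in\mathcal A$ and vectors $v_a\neq0$ such that, with $h_a=(A_a-\mu I)v_a$,*

$$v_a^TMh_a=0\ \text{ for all }a,\qquad \sum_{a=1}^p\big(h_av_a^T+v_ah_a^T\big)=0. \tag{6}$$

*The $p$ summands span a space of dimension $p-1$. If the $v_a$ do not span $\mathbb R^n$, then $p\le N-1$.*

*Proof.* Normalize a minimizing sequence to have trace one, and take a limit point $M\succeq0$. Then $Q_A=2\mu M-MA-A^TM\succeq0$ for all $A\in\mathcal A$. If $Mz=0$, then $z^TQ_Az=0$. Hence $Q_Az=0$, which gives $MAz=0$. So $\ker M$ is a common invariant subspace, and $M\succ0$.

For $A\in\mathcal A$ and $|v|=1$, put $h=(A-\mu I)v$ and $H=hv^T+vh^T$. Always $v^TMh\le0$. The pairs $(A,v)$ with equality form a nonempty compact set $\mathcal C$.

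Suppose that $0$ is not in the convex hull of $H(\mathcal C)$. Separation gives a symmetric $Z$ with $v^TZh<0$ on $\mathcal C$, and hence on an open neighborhood of $\mathcal C$. Outside that neighborhood, $v^TMh$ is bounded away from zero. For small $\epsilon>0$ we then have $v^T(M+\epsilon Z)h<0$ for all pairs. This contradicts the definition of $\mu$.

Write $0$ as a convex combination of as few points of $H(\mathcal C)$ as possible, say $p$. These points are affinely independent and their affine hull contains $0$. They therefore span a space of dimension $p-1$. They lie in the hyperplane $\operatorname{tr}(MH)=0$ of the $N$-dimensional space of symmetric matrices, so $p\le N$.

If some $z\ne0$ is orthogonal to all $v_a$, they also satisfy $z^THz=0$. This condition is independent of the first, because $M$ has rank $n\ge2$. So $p\le N-1$. Finally, absorb the square roots of the convex weights into the $v_a$. ∎

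We call pairs $(A_a,v_a)$ *balanced* if they satisfy the second equation in (6). We now turn balanced pairs into a coupling. The algebraic step is related to the lemma in Rantzer's (1996) proof of the Kalman–Yakubovich–Popov lemma.

**Proposition 1.** *For every nonempty compact $\mathcal A$ there are $p\le N$, matrices $A_a\in\mathcal A$ and skew-symmetric $K_0,K_1$ such that $\mathcal J(A,K_1)_{\ker K_0}$ has a real eigenvalue $r\ge\mu(\mathcal A)$.*

*Proof.* First let $\mathcal A$ be irreducible. Take the pairs from Lemma 2, and put $V=[v_a]$ and $F=[h_a]$. Then $FV^T+VF^T=0$.

If $V$ has rank $n$, set $E=\mathbb R^p$. Otherwise let $E$ be the row space of $V$. In this second case $p\le N-1$, so we may append a pair with $v=0$, if needed, to make $p-\dim E$ even. In both cases there is a skew-symmetric $K_0$ with kernel $E$.

Let $P_E$ be the orthogonal projection onto $E$, and put $G=FP_E$. Since $VP_E=V$, we have $GV^T+VG^T=0$. Moreover, the columns of $G$ lie in the range of $V$. This is clear when $V$ has rank $n$. Otherwise, $z^TV=0$ implies $z^TFV^T=0$, and hence $z^TG=0$.

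Let $V^+$ be the pseudoinverse of $V$, and set $Y=V^+G$ and $\Omega=V^+V$. Then $VY=G$ and $VY^T=-G\Omega$. The matrix $Y\Omega=V^+GV^T(V^+)^T$ is skew-symmetric. Therefore

$$K_1=Y-Y^T-Y\Omega$$

is skew-symmetric and satisfies $VK_1=G$. Now $\mathcal J(A,K_1)$ sends $V$ to $\mu V+F-G$. Multiplying on the right by $P_E$ leaves $\mu V$. So $\mu$ is an eigenvalue of the compression.

For general $\mathcal A$, choose a basis in which all its members are block upper triangular, with irreducible families $\mathcal A_i$ of diagonal blocks. The metrics $\operatorname{BlockDiag}(t^iM_i)$ make the off-diagonal blocks negligible as $t\to\infty$. Thus $\mu(\mathcal A)\le\max_i\mu(\mathcal A_i)$.

Apply the irreducible case to a maximizing $\mathcal A_i$, and choose members of $\mathcal A$ with the resulting diagonal blocks. The compression acts only on the copy index, so it is block triangular in the same way. It therefore has the eigenvalue $\mu(\mathcal A_i)$. ∎

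### B.2 Proof of Theorem 1

*(a)* Choose $M$ satisfying (5). Let $v_a$ be the difference of two solutions in copy $a$. Skew-symmetry gives $\sum_{a,b}K_{ab}v_a^TMv_b=0$. Hence $e=\sum_av_a^TMv_a$ satisfies $\dot e\le-2\lambda e$.

*(b)* By Proposition 1 and Lemma 1, for large $k$ the matrix $\mathcal J(A,K_1+kK_0)$ has an eigenvalue with real part greater than $-\lambda$. Fix such a $k$. The inequality persists when each $A_a$ is replaced by a sufficiently close Jacobian $Df(x_a^*)$.

Choose the constant input that makes $x^*=(x_a^*)$ an equilibrium, and let $\mathcal J$ be the Jacobian there. The vector field is Lipschitz, and it is differentiable at $x^*$. By Grönwall's inequality, the solution starting at $x^*+\epsilon v$ equals $x^*+\epsilon e^{t\mathcal J}v+o(\epsilon)$ at each fixed $t$. So (4) would give $\|e^{t\mathcal J}\|\le\Gamma e^{-\lambda t}$, which the eigenvalue rules out. ∎

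### B.3 Proof of Theorem 2

Apply Proposition 1 to $W\mathcal D$. It gives matrices $D_a^*\in\mathcal D$, couplings $K_0,K_1$ with $E=\ker K_0$, and an eigenvalue $r>1$. For $D=(D_1,\dots,D_p)$ in the cube $\mathcal D^p$, define

$$\Delta(D)=\det\big(I-\mathcal J(WD,K_1/r)_E\big).$$

Each diagonal entry of each $D_a$ multiplies a matrix of rank at most one. So $\Delta$ is affine in each of its $np$ variables. At $D=0$ the compression is skew-symmetric, so $\Delta(0)>0$. Also $\Delta(D^*/r)=0$.

The value $\Delta(D^*/r)$ is a convex combination of the values at the vertices of the cube. The vertex $0$ has positive weight, since all entries of $D^*/r$ are less than $1$. Hence $\Delta$ is negative at some vertex.

Take $K=K_1/r+kK_0$ with $k$ large. By Lemma 1, $\det(I-\mathcal J(WD,K))$ is negative at that vertex. It is positive at $D=0$. The open cube is connected and dense in the closed cube, so the determinant vanishes at some $D$ whose entries $d_{ai}$ all lie in $(0,1)$. Choose $v\ne0$ with

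$$-v_a+WD_av_a+\sum_bK_{ab}v_b=0\quad\text{for all }a. \tag{7}$$

The derivative $\phi'$ takes values on both sides of each $d_{ai}$. Take $\epsilon>0$ small, and consider a coordinate with $v_{ai}\ne0$. The difference quotient of $\phi$ with step $\epsilon v_{ai}$ also takes values on both sides of $d_{ai}$, and it is continuous in the base point. So there is $x_{ai}$ with

$$\phi(x_{ai}+\epsilon v_{ai})-\phi(x_{ai})=d_{ai}\,\epsilon v_{ai}.$$

If $v_{ai}=0$, any $x_{ai}$ satisfies this equation. By (7), the vector field of the assembly takes the same value at $x$ and at $x+\epsilon v$. A constant input cancels this value. ∎

### B.4 Proof of Corollary 1

Start from any $\mathcal J(A,K)$ with $p$ copies. Replace copy $a$ by a path of $2p-1$ copies, each carrying the matrix $A_a$. Along each path set $(K_0)_{i,i+1}=1=-(K_0)_{i+1,i}$. The kernel of $K_0$ has one unit basis vector per path. This vector equals $p^{-1/2}$ at the $p$ odd sites and zero elsewhere.

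For $a\ne b$, join the $b$th odd site of path $a$ to the $a$th odd site of path $b$, with weight $pK_{ab}$. The compression of the resulting matrix to $\ker K_0$ is exactly $\mathcal J(A,K)$.

Now add the coupling $kK_0$. Every copy has at most three neighbors. For large $k$, Lemma 1 preserves the eigenvalue inequality in B.2 and the negative determinant in B.3. The remaining steps of those proofs are unchanged. ∎

### B.5 Proof of Theorem 3

Let $\mathcal S$ be the family of the $N$ subsets of $\{1,\dots,n\}$ of size one or two. For a weight matrix $W_0$ and a metric $M$, write

$$h(D,v)=W_0Dv-v,\qquad q(D,v)=-v^TMh(D,v),\qquad H(D,v)=h(D,v)v^T+v\,h(D,v)^T .$$

The following proposition describes the boundary module. It is proved in B.6.

**Proposition 2.** *For every $n\ge3$ there are $W_0$ and $M\succ0$ with the following properties.*

1. *For $S\notin\mathcal S$, the form $q(\Pi_S,\cdot)$ is positive definite. For $S\in\mathcal S$, it is positive semidefinite and its null space is a line $\mathbb Rv_S$.*
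2. *The $N$ matrices $v_Sv_S^T$ are a basis of the symmetric matrices.*
3. *The $N$ matrices $H_S=H(\Pi_S,v_S)$ satisfy exactly one linear relation up to scale, and all its coefficients are positive.*

**The module has $\rho(W_0)=1$.** Since $q$ is affine in $D$, property 1 gives $q\ge0$. Thus $\rho(W_0)\le1$. Pair the relation in property 3 with any $M'\succ0$. This shows that $v_S^TM'h(\Pi_S,v_S)\ge0$ for some $S$, so $\rho(W_0)\ge1$.

**The zeros of $q$.** Suppose that $q(D,v)=0$ with $D\in\mathcal D$ and $v\ne0$. Write $D$ as a convex combination of vertices. Each vertex $\Pi_S$ with positive weight has $S\in\mathcal S$ and $v\in\mathbb Rv_S$. These lines are distinct by property 2. Hence

$$D=\Pi_S\ \text{ and }\ v\in\mathbb Rv_S\quad\text{for a single }S\in\mathcal S. \tag{8}$$

**Small assemblies lose energy.** The difference of two solutions of an assembly with weights $W_0$ satisfies

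$$\dot v_a=\big(W_0D_a(t)-I\big)v_a+\sum_bK_{ab}(t)v_b, \tag{9}$$

where $D_a(t)\in\mathcal D$ is measurable. Consider all systems (9) with $N-1$ copies. Smaller systems are included by adding zero vectors. Put $X=\sum_av_av_a^T$ and $e=\operatorname{tr}(MX)$. The coupling cancels from both derivatives:

$$\dot X=\sum_aH(D_a,v_a),\qquad \dot e=-2\sum_aq(D_a,v_a)\le0 .$$

We claim that there is an integer $k\ge2$ such that $e(k)\le(1-1/k)e(0)$ for every solution of every such system.

Suppose not. For each $k$, choose a solution with $e_k(0)=1$ and $e_k(k)>1-1/k$. The functions $X_k$ are uniformly bounded and uniformly Lipschitz, whatever the couplings are. A subsequence converges locally uniformly on $[0,\infty)$ to a bounded function $X$ with $\operatorname{tr}(MX)\equiv1$. The integral of $\sum_aq(D_a^k,v_a^k)$ over $[0,k]$ is at most $1/(2k)$. After passing to a further subsequence, this sum tends to zero at almost every $t$.

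Define a linear map $\mathcal L$ on the symmetric matrices by $\mathcal L(v_Sv_S^T)=H_S$. Fix a time $t$ as above, and take any limit point of $(D_a^k(t),v_a^k(t))_a$. Each of its pairs has $v_a=0$ or satisfies (8). This has two consequences:

- $X(t)$ is a combination of at most $N-1$ of the basis matrices $v_Sv_S^T$.
- At the limit point, $\sum_aH(D_a,v_a)=\mathcal L X(t)$.

The last value does not depend on the limit point. So $\dot X_k\to\mathcal LX$ almost everywhere, and dominated convergence gives $\dot X=\mathcal LX$.

The $N$ coordinates of $X$ in the basis $v_Sv_S^T$ are therefore analytic in $t$. Their product vanishes almost everywhere, so one coordinate vanishes identically. Let $\bar X$ be a limit point of $T^{-1}\int_0^TX\,dt$ as $T\to\infty$. Since $X$ is bounded, $\mathcal L\bar X=0$. Also $\operatorname{tr}(M\bar X)=1$, and one coordinate of $\bar X$ is zero. This contradicts property 3 and proves the claim.

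The class of systems (9) is invariant under time shifts. Iterating the claim gives $\Gamma,\lambda_0>0$ such that all solutions satisfy $|v(t)|\le\Gamma e^{-\lambda_0(t-s)}|v(s)|$.

**Rescaling.** Let $W=\theta W_0$ with $\theta>1$. If $v$ solves (9) with $W$ in place of $W_0$, then $e^{(1-\theta)t/\theta}v(t/\theta)$ solves a system (9) with $W_0$. So $v$ decays with the same constant $\Gamma$, at rate

$$\lambda=\theta\lambda_0-(\theta-1).$$

This is positive for $\theta$ close to $1$, which proves (a). Since $\rho(W)=\theta>1$, Theorem 2 gives an assembly of at most $N$ copies with two equilibria. By (a), it has exactly $N$ copies. ∎

### B.6 Proof of Proposition 2

We take $W_0$ close to the identity. Steps 1 and 2 establish limiting versions of the three properties, and Step 3 transfers them to an actual network.

Call neurons $3,\dots,n$ the *pool*, and let $m=n-2$. Define a matrix $C$ with zero diagonal as follows, where $j\ne k$ range over the pool:

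$$C_{12}=2+\eta,\quad C_{21}=\eta-1,\quad C_{1j}=-1,\quad C_{j1}=2,\quad C_{2j}=1,\quad C_{j2}=-4,\quad C_{jk}=\gamma .$$

The parameters $\eta$ and $\gamma\ne0$ are small and will be chosen in Step 2.

**Step 1: The limiting forms.** For $y$ supported on $S$, define

$$Q_S(y)=\sum_{i\in S}(Cy)_i^2-2\sum_{i<j}C_{ij}C_{ji}y_iy_j .$$

For $S=\{i\}$ this form is zero. For $S=\{i,j\}$ it equals $(C_{ij}y_j-C_{ji}y_i)^2$. In these cases the null space is the line spanned by

$$y_{\{i\}}=e_i,\qquad y_{\{i,j\}}=C_{ij}e_i+C_{ji}e_j .$$

All off-diagonal entries of $C$ are nonzero. So the matrices $y_Sy_S^T$, for $S\in\mathcal S$, are a basis of the symmetric matrices.

We show that $Q_S$ is positive definite when $|S|\ge3$. Let $s$ be the number of pool neurons in $S$. Put $\sigma=\sum_{j\ge3}y_j$ and $t=2y_1-4y_2$. The pool rows and the cross terms within the pool contribute

$$s(t+\gamma\sigma)^2-2\gamma t\sigma-3\gamma^2\sigma^2+2\gamma^2\sum_{j\ge3}y_j^2 .$$

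If $S$ lies in the pool, then $Q_S=\gamma^2\big((s-3)\sigma^2+2\sum_j y_j^2\big)$, which is positive definite.

Otherwise $Q_S=2\gamma^2\sum_{j\ge3}y_j^2+R$. Here $R$ is a quadratic form in $\sigma$ and those of $y_1,y_2$ whose indices lie in $S$. At $\gamma=\eta=0$ there are three cases.

- If $S\cap\{1,2\}=\{1\}$, then $s\ge2$ and $R=(\sigma+2y_1)^2+4(s-1)y_1^2$.
- If $S\cap\{1,2\}=\{2\}$, then $s\ge2$ and $R=(\sigma+4y_2)^2+16(s-1)y_2^2$.
- If $\{1,2\}\subset S$, then $s\ge1$. Now $R$ is $(s-1)t^2$ plus the form in $(y_1,y_2,\sigma)$ with the following matrix, whose leading minors are $5$, $64$ and $64$:

$$\begin{pmatrix}5&-6&1\\-6&20&2\\1&2&2\end{pmatrix}.$$

In each case $R$ is positive definite, and it remains so for small $\gamma$ and $\eta$. Since $\gamma\neq0$, the form $Q_S$ is positive definite.

**Step 2: The limiting relation.** For $S\in\mathcal S$, put

$$g_S=C^Ty_S-\Pi_SCy_S,\qquad G_S=g_Sy_S^T+y_Sg_S^T .$$

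We choose $\gamma$ and $\eta$ so that the $G_S$ satisfy exactly one relation $\sum_Sw_SG_S=0$ up to scale, with all $w_S>0$.

Encode the coefficients in the symmetric matrix $X=\sum_Sw_Sy_Sy_S^T$. They are recovered from $X$ by

$$w_{\{i,j\}}=\frac{X_{ij}}{C_{ij}C_{ji}},\qquad w_{\{i\}}=X_{ii}-\sum_{j\ne i}\frac{C_{ij}}{C_{ji}}X_{ij}. \tag{10}$$

The vector $\Pi_SCy_S$ is zero for a singleton, and it equals $C_{ij}C_{ji}(e_i+e_j)$ for $S=\{i,j\}$. The diagonal and off-diagonal entries of $\sum_S w_SG_S=0$ therefore read

$$\sum_l(C_{li}-C_{il})X_{il}=0,\qquad \sum_l(C_{li}X_{lj}+C_{lj}X_{li})=(C_{ij}+C_{ji})X_{ij}\quad(i\ne j).$$

The diagonal equation at a pool neuron $j$ is $-3X_{1j}+5X_{2j}=0$. At neuron 1 it is $X_{12}=\sum_{j\ge3}X_{1j}$. Thus there are numbers $\delta_j$, with sum $T$, such that

$$X_{1j}=-5\delta_j,\qquad X_{2j}=-3\delta_j,\qquad X_{12}=-5T .$$

The diagonal equation at neuron 2 then holds automatically.

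Put $r_j=\sum_{k\ge3}X_{jk}$, including the term $k=j$. The off-diagonal equations at $(1,j)$, $(2,j)$, $(1,2)$ and $(j,k)$ become

$$X_{11}-X_{12}=2r_j+(8-3\eta)\delta_j-5\gamma(T-\delta_j), \tag{11}$$

$$X_{22}-X_{12}=4r_j+(19+5\eta)\delta_j+3\gamma(T-\delta_j), \tag{12}$$

$$(2+\eta)(X_{11}-X_{12})+(\eta-1)(X_{22}-X_{12})+14T=0, \tag{13}$$

$$2(\delta_j+\delta_k)+\gamma(r_j+r_k-4X_{jk})=0. \tag{14}$$

Subtract the equations (11) for two pool neurons, and do the same for (12). This gives a homogeneous linear system for $r_j-r_k$ and $\delta_j-\delta_k$. Its determinant is $6+22\eta-26\gamma\ne0$. Hence $r_j=r$ and $\delta_j=\delta$ do not depend on $j$.

Equations (11), (12) and (14) now determine all of $X$ from $(r,\delta)$. The remaining equation (13) becomes

$$6\eta\, r+\kappa\,\delta=0,\qquad \kappa=14m-3+16\eta+2\eta^2-\gamma(m-1)(13+2\eta). \tag{15}$$

For small parameters $\kappa>0$, so the space of relations is one-dimensional.

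It remains to make the relation positive. Fix a small $\delta>0$, and set

$$r=1,\qquad \gamma=-\frac{4m\delta}{2m-1}.$$

By the implicit function theorem, (15) has a solution $\eta=O(\delta)$. Equations (11), (12) and (14) then give

$$X_{11}=2+O(\delta),\qquad X_{22}=4+O(\delta),\qquad X_{jk}=\frac1{4m},\qquad X_{jj}=1-\frac{m-1}{4m}.$$

For a pair that meets $\{1,2\}$, both $X_{ij}$ and $C_{ij}C_{ji}$ are negative. For a pair in the pool, both are positive. So all pair coefficients in (10) are positive. The singleton coefficients are

$$w_{\{1\}}=2+O(\delta),\qquad w_{\{2\}}=4+O(\delta),\qquad w_{\{j\}}=1-\frac{m-1}{2m}+O(\delta).$$

These are positive as well. Fix $\delta$ small enough for Steps 1 and 2. This fixes $C$.

**Step 3: The network.** For small $\epsilon$ and symmetric $P$, set

$$M=I+\epsilon(C+C^T)+\epsilon^2P,\qquad W_0=M^{-1}(I+2\epsilon C^T).$$

Substitution gives the exact identity

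$$q(\Pi_S,v)=\epsilon^2v^TPv+\sum_{i\notin S}\big(v_i^2+2\epsilon v_i(Cv)_i\big).$$

Write $v=y+\epsilon z$, with $y$ supported on $S$ and $z$ supported on $S^c$. Then $q(\Pi_S,v)=\epsilon^2\tilde q_S(y,z)$, where

$$\tilde q_S(y,z)=(y+\epsilon z)^TP(y+\epsilon z)+|z|^2+2z^TC(y+\epsilon z).$$

This form depends smoothly on $(\epsilon,P)$, including at $\epsilon=0$. Let $P_0=C^TC-C\circ C^T$, where $\circ$ is the entrywise product. At $(\epsilon,P)=(0,P_0)$, completing the square gives

$$\tilde q_S(y,z)=Q_S(y)+|z+\Pi_{S^c}Cy|^2 .$$

By Step 1, this form is positive definite for $S\notin\mathcal S$, including $S=\emptyset$. For $S\in\mathcal S$ its smallest eigenvalue is zero and simple, with eigenvector $(y_S,-\Pi_{S^c}Cy_S)$.

These $N$ simple eigenvalues are smooth functions of $(\epsilon,P)$ near $(0,P_0)$. At that point, their gradients with respect to $P$ are positive multiples of the matrices $y_Sy_S^T$, which form a basis. The implicit function theorem gives a smooth $P(\epsilon)$, with $P(0)=P_0$, that keeps all $N$ eigenvalues equal to zero. The other eigenvalues stay positive for small $\epsilon$, and $M\succ0$. This proves property 1 for small $\epsilon>0$.

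Choose null vectors $(y_S(\epsilon),z_S(\epsilon))$ converging to $(y_S,-\Pi_{S^c}Cy_S)$, and put $v_S=y_S(\epsilon)+\epsilon z_S(\epsilon)$. Then $v_S\to y_S$, which gives property 2.

Finally, $W_0=I+\epsilon(C^T-C)+O(\epsilon^2)$. Hence

$$\frac{h(\Pi_S,v_S)}{\epsilon}=\frac{W_0-I}{\epsilon}\,y_S(\epsilon)-z_S(\epsilon)\longrightarrow (C^T-C)y_S+\Pi_{S^c}Cy_S=g_S ,$$

and so $H_S/\epsilon\to G_S$. By Step 2, the $H_S$ span a space of dimension at least $N-1$ for small $\epsilon$. They also satisfy $\operatorname{tr}(MH_S)=-2q(\Pi_S,v_S)=0$, so the dimension is exactly $N-1$.

They therefore satisfy exactly one relation up to scale. Normalize it to unit length. Every limit point of this relation as $\epsilon\to0$ is a relation among the $G_S$, and hence a nonzero multiple of the positive relation from Step 2. For small $\epsilon$, all its coefficients are thus nonzero and of one sign. This proves property 3. ∎

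### B.7 Proof of Theorem 4

By B.3, it suffices to obtain Proposition 1 for $W\mathcal D$ with $p\le2$. If this family is reducible, its diagonal blocks are scalars, and the proof of Proposition 1 uses one copy. Assume that it is irreducible. We first find a balanced family with at most two pairs.

Apply Lemma 2 to the four vertex matrices $W\Pi_S$. They have the same value $\mu=\rho>1$ and the same invariant subspaces as $W\mathcal D$. Change coordinates so that $M=I$, and let $R$ be the rotation by $\pi/2$. In these coordinates, write the vertex matrices as

$$\rho I-Q_S+\omega_SR,\qquad Q_S\succeq0 .$$

The vertex matrices are additive in $S$. Abbreviating the nonempty sets by $1$, $2$ and $12$, we obtain

$$Q_\emptyset=\rho I,\qquad Q_1+Q_2-Q_{12}=\rho I,\qquad \omega_{12}=\omega_1+\omega_2 . \tag{16}$$

If some $Q_S=0$, then that vertex with the two vectors $e_1,e_2$ is a balanced family of size two.

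Otherwise, suppose that Lemma 2 gives three pairs. Each $Q_S$ has at most one null direction, and $Q_\emptyset$ has none. By the minimality in that lemma, the three pairs use each nonempty $S$ once. Then $Q_S=\kappa_S(|v_S|^2I-v_Sv_S^T)$ with $\kappa_S>0$, and $h_S=\omega_SRv_S$.

Put $Z_S=Rv_Sv_S^T-v_Sv_S^TR$. Balance, and the commutator of the middle equation of (16) with $R$, give

$$\omega_1Z_1+\omega_2Z_2+\omega_{12}Z_{12}=0,\qquad \kappa_1Z_1+\kappa_2Z_2-\kappa_{12}Z_{12}=0 .$$

By Lemma 2 the matrices $\omega_SZ_S$ span a plane. So the first relation is a nonzero multiple of the second. Then $\omega_1$ and $\omega_2$ have one sign and $\omega_{12}$ has the other, which contradicts (16).

We thus have a balanced family with at most two pairs. If it has two pairs with $v_2=tv_1$, replace them by the single pair with matrix $(A_1+t^2A_2)/(1+t^2)\in W\mathcal D$ and vector $v_1$. This pair is balanced too. The vectors are now linearly independent, so the construction in Proposition 1 has $E=\mathbb R^p$ and appends no copy. ∎
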